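\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sym}{sym}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{Suprema of Variance Statistics Are Nearly Optimal against Every Class of Alternatives, with Application to the Causal Dose Response Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests that a dose response function is flat are usually based on a supremum of linear contrasts or on an estimate of the function's variance. Either choice can require polynomially more observations than necessary, and the number that is necessary is known only for specially structured alternatives. We show that combining the two ideas always suffices. In the Gaussian white noise model, if any test detects a set of alternatives in the unit ball with sample size $n$, then a supremum of weighted variance statistics detects it with sample size $n^{1+o(1)}$. No convexity, symmetry or smoothness is assumed. The minimax sample size of every such problem is therefore given, up to a subpolynomial factor, by one convex program. We also show that this factor cannot be replaced by a constant. The test needs only an upper bound on the noise level. A doubly robust version consequently matches, in sample size exponent, the best test available in an ideal randomized trial, against any class of dose response functions of bounded variation. The proof rests on a new entropy inequality for Gaussian mixtures that satisfy a Poincar\'e inequality.
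\end{abstract}

\section{Introduction}

An investigator who studies a continuous exposure will often begin by asking whether it has any effect on the mean outcome. A curve can depart from flatness in infinitely many directions, and no test has good power in all of them. The investigator must therefore decide which alternatives matter. Two questions follow: how many observations are needed to detect these alternatives, and what kind of statistic will detect them?

Two kinds of statistic are in use. Westling (2022) takes a supremum of estimated integrals of the dose response function. Hudson et al.\ (2023), building on Hudson, Carone and Shojaie (2021), take a supremum of linear contrasts over a general class and interpret it as an approximation to the standard deviation of the curve. They observe that power depends strongly on the class, and they name its selection as a main limitation. Osom, Shojaie and Hudson (2026) consider more general function-valued parameters. Doss et al.\ (2024) instead use a quadratic statistic, an integrated squared distance from a constant.

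Optimality of such tests is the subject of minimax signal detection. Detection rates are known for smoothness and sparsity classes (Baraud, 2002; Ingster and Suslina, 2003), for many convex cones (Wei, Wainwright and Guntuboyina, 2019), and for quadratically convex orthosymmetric constraints (Neykov, 2023b). Addario-Berry et al.\ (2010) give general bounds for combinatorial classes, and Elimelech and Huleihel (2025) study arbitrary planted subgraphs. In many of these problems, a good test is a maximum of several linear or quadratic statistics. The same device underlies adaptive tests (Spokoiny, 1996; Baraud, Huet and Laurent, 2003) and aggregated kernel tests (Schrab et al., 2023). Each optimality proof, however, uses the structure of its class. Rates of estimation in Euclidean loss have a general geometric description (see Neykov, 2023a), but we know of no result that identifies a comparably simple family of tests as rate optimal for all alternatives.

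In this paper, we prove that suprema of quadratic statistics form such a family. They attain the optimal sample size exponent against every bounded set of alternatives. In particular, statistics of third or higher order never improve the exponent, and neither does exact knowledge of the noise distribution. The latter fact allows us to carry the result from the Gaussian model to observational data.

Section 2 introduces the setting and the test. Section 3 states the main results and outlines the argument. Section 4 gives examples that show what cannot be improved, and Section 5 concludes. Proofs are in the Appendix.

\section{Overview}

\subsection{The Dose Response Function and the Gaussian Benchmark}

Let $O=(W,A,Y)\sim P_0$ consist of covariates, an exposure in $[0,1]$, and an outcome. Write $Q_0(w,a)=E_0[Y\mid W=w,A=a]$, and let $g_0(a|w)$ be the conditional density of the exposure. Under consistency, positivity and the absence of unmeasured confounding, the mean counterfactual outcome at exposure $a$ is $\theta_0(a)=E_0[Q_0(W,a)]$. Put $\bar\theta_0=\theta_0-\int_0^1\theta_0$. Given a set $\Theta$ of centered functions, we test
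\[
H_0:\bar\theta_0=0\qquad\text{against}\qquad H_1:\bar\theta_0\in\Theta .
\]
As in Hudson et al.\ (2023), we work with the contrasts $\psi_0(h)=\int h\bar\theta_0$, although we integrate against Lebesgue measure rather than the law of $A$.

The idealized form of this problem is the white noise model
\begin{equation}
Z=n^{1/2}\theta+\xi. \label{wn}
\end{equation}
Here $\theta$ lies in a separable real Hilbert space, and $\xi$ is standard Gaussian white noise. Thus we observe each contrast $\ip{\theta}{h}$ with Gaussian error of variance $|h|^2/n$. The \emph{risk} of a possibly randomized test is its type-1 error plus its worst type-2 error over $\Theta$. We define the minimax sample size as
\[
n^*(\Theta)=\inf\{n>0:\text{ some test based on \eqref{wn} has risk at most }1/2\}.
\]
Throughout, $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm of a vector, matrix or tensor, and $|\cdot|_\op$ is the operator norm.

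\sub\section{Summary of Proposed Methodology}

A \emph{kernel} is a positive semidefinite Hilbert--Schmidt operator $M$. If $M=\sum_i h_i\otimes h_i$, then
\[
\ip{\bar\theta_0}{M\bar\theta_0}=\sum_i\psi_0(h_i)^2 .
\]
A kernel of rank one gives a squared contrast. A projection gives the variance of the projected dose response function under a uniform exposure. We think of a general kernel as giving a weighted variance.

We split the data to obtain two independent estimates $Z_1,Z_2$ of $n^{1/2}\bar\theta_0$. For a countable class $\mathcal K$ of kernels, our statistic is
\begin{equation}
\Psi_n(\mathcal K)=\sup_{M\in\mathcal K}\ip{Z_1}{MZ_2}. \label{stat}
\end{equation}
Multiplying independent estimates removes the need to center by an unknown noise variance; see, e.g., Kim and Ramdas (2024). We say that $\mathcal K$ \emph{covers} $\Theta$ if $\sup_{M\in\mathcal K}\ip{\theta}{M\theta}\ge1$ for all $\theta\in\Theta$. With $\xi,\xi'$ independent white noises, set
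\begin{equation}
w(\mathcal K)=E\sup_{M\in\mathcal K}|\ip{\xi}{M\xi'}|,\qquad
w^*(\Theta)=\inf\{w(\mathcal K):\mathcal K\text{ covers }\Theta\}. \label{width}
\end{equation}
We propose to use a class that nearly attains this infimum. For finite $\Theta$, one chooses a kernel $M_\theta$ with $\ip{\theta}{M_\theta\theta}\ge1$ for each $\theta$, so \eqref{width} is a convex program. It does not involve the data.

\section{Inferential Procedure}

\subsection{Optimality for Arbitrary Alternatives}

The first result shows that a sample size of order $w(\mathcal K)$ is sufficient.

\begin{lemma}
Let $Z_i=n^{1/2}\theta+e_i$, with $e_1,e_2$ independent. Suppose either that the $e_i$ are white noise and $\kappa=1$, or that they take values in $\mathbb R^d$ and
\begin{equation}
EF(e_i)\le\kappa\,EF(\xi)\quad\text{for every seminorm }F. \label{dom}
\end{equation}
Let $\mathcal K$ cover $\Theta$, and let $\alpha\in(0,1)$. The test that rejects when $\Psi_n(\mathcal K)>\kappa^2w(\mathcal K)/\alpha$ has level $\alpha$. If $n\ge128\kappa^2w(\mathcal K)/\alpha^2$, its power is at least $1-\alpha$ throughout $\Theta$.
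\end{lemma}

Our main result is the converse. Define
\[
\Lambda(x)=\exp\big\{20(\log x\,\log\log x)^{1/2}\big\}\quad(x\ge3),
\]
and $\Lambda(x)=\Lambda(3)$ for $x<3$. Note that $\Lambda(x)=x^{o(1)}$.

\begin{theorem}
There is a universal constant $C$ such that, for every nonempty subset $\Theta$ of the unit ball of a separable Hilbert space,
\[
C^{-1}n^*(\Theta)\le w^*(\Theta)\le C\,n^*(\Theta)\,\Lambda\big(n^*(\Theta)\big).
\]
\end{theorem}

The theorem applies, for instance, to any bounded function class from which a neighborhood of zero in any metric has been removed. Its upper bound on $w^*$ is a lower bound on the sample size of all tests.

A likelihood ratio test in \eqref{wn} has a convex acceptance region, so it can be written as a supremum of affine statistics. That representation requires an exact critical value, and hence exact knowledge of the noise law. In Lemma 1, the signal exceeds the entire null fluctuation of the statistic, and the critical value need only have the correct order of magnitude.

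\subsection{An Entropy Inequality}

To prove Theorem 1, we must show that a prior which defeats all the statistics \eqref{stat} also defeats every other test. The difficulty is that the likelihood ratio depends on all moments of the prior. The next theorem gives a condition under which only the first two matter.

We say that a random vector $X'$ satisfies $\mathrm{PI}(c)$, the Poincar\'e inequality with constant $c$, if $\Var u(X')\le cE|\nabla u(X')|^2$ for all smooth $u$ whose derivatives have polynomial growth. We write $\KL(U\|U')$ for the Kullback--Leibler divergence between the laws of $U$ and $U'$.

\begin{theorem}
Let $R$ exceed a universal constant, and put $\eta=(\log R)^{-30}$. Let $X$ be a finitely supported random vector in $\mathbb R^d$ with $|X|\le R$, mean $m$ and covariance $\Sigma$. Let $\xi\sim N(0,I)$ be independent of $X$. If $X+\eta^{1/2}\xi$ satisfies $\mathrm{PI}(2\eta)$, then
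\[
\KL(X+\xi\,\|\,\xi)\le\tfrac12|m|^2+\tfrac14e^{8/\log R}|\Sigma|^2+R^{-1}.
\]
\end{theorem}

The bound does not involve $d$, and its leading constants are sharp. Indeed, the hypothesis forces $\Sigma\preceq\eta I$. By the maximum entropy property of the Gaussian law, the divergence is then at least $|m|^2/2+(1-\eta)|\Sigma|^2/4$.

Theorem 1 follows in three steps. If $w^*$ is large, convex duality gives a prior whose first two moments stay small after conditioning on any variable that carries little information. Next, every prior splits into components that satisfy the hypothesis of Theorem 2, and the information in the component label is at most the divergence at a slightly larger sample size. Together, these facts force the divergence either to be small or to grow faster than is possible.

To prove Theorem 2, we follow the posterior as the sample size increases, using the stochastic localization of Eldan (2013) and the potential $|\Sigma|^2$ of Lee and Vempala (2017). Its growth is controlled by third moments. In that literature, log-concavity passes from prior to posterior, and third moments are bounded through a Poincar\'e inequality (Klartag and Lehec, 2022). Our priors are discrete, so we need two replacements. Lemma 3 bounds third moments when only a smoothed law satisfies a Poincar\'e inequality. Lemma 5 shows that this property, restricted to polynomials, passes to the posterior with high probability.

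\subsection{Inference on the Dose Response Function}

Let $\Theta$ be any set of functions on $[0,1]$ with integral zero and total variation at most one. Our benchmark is an ideal trial in which $A$ is uniform, there are no covariates, and $Y=\theta(A)+N(0,1)$. Let $n_0$ be the smallest number of subjects for which this trial admits a test of $\theta=0$ against $\Theta$ with risk at most $1/4$. We assume that $n_0$ is finite.

In the observational study, we have two independent samples of size $n$ from $P_0$. We also have nuisance estimators $Q_n$ and $g_n$, fitted on separate data and treated as fixed. Partition $[0,1]$ into $d=16n_0$ equal intervals $I_j$, and define
\[
\phi_j(O)=d^{1/2}\left[1(A\in I_j)\frac{Y-Q_n(W,A)}{g_n(A|W)}+\int_{I_j}Q_n(W,a)\,da\right].
\]
The sample mean of $\phi_j$ is the usual one-step estimator of $d^{1/2}\int_{I_j}\theta_0$. Let $\Pi$ subtract from a vector the average of its coordinates. Let $Z_i$ be $n^{1/2}$ times the mean of $\Pi\phi$ in sample $i$. We assume the following for a known $B\ge8$.
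\begin{itemize}
\item[] \textbf{Assumption B1.} $0<g_0\le B$, $g_n\ge1/B$, $|Q_0|\le B$, $|Q_n|\le B$, and $E_0e^{|Y|}\le B$.
\item[] \textbf{Assumption B2.} $\int_0^1r_n^2\le B^2/n$, where
\[
r_n(a)=E_0\left[\left\{\frac{g_0(a|W)}{g_n(a|W)}-1\right\}\{Q_0(W,a)-Q_n(W,a)\}\right].
\]
\end{itemize}
Assumption B2 is a product-rate condition, so an accurate estimator of one nuisance function can compensate for a poor estimator of the other.

\begin{theorem}
There is a class $\mathcal K$ of $d\times d$ kernels, depending only on $\Theta$, with the following property. For $\alpha\in(0,1)$, there are constants $C_1,C_2$, depending only on $B$ and $\alpha$, such that under Assumptions B1 and B2, whenever
\[
n\ge C_1n_0\Lambda(n_0)^2,
\]
the test that rejects when $\Psi_n(\mathcal K)>C_2(\log n)^3w(\mathcal K)$ has level $\alpha$ under $H_0$ and power at least $1-\alpha$ under $H_1$.
\end{theorem}

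The ideal trial satisfies both assumptions with $Q_n=0$ and $g_n=1$. For $\alpha\le1/8$, no procedure can therefore give this guarantee with fewer than $n_0$ subjects.

\section{Examples}

Both the supremum and kernels of high rank are needed. We use the bound $|M|\le2w(\mathcal K)$ for $M\in\mathcal K$, established in the proof of Lemma 1.

If $\Theta$ is the unit sphere of $\mathbb R^d$, the kernel $I$ gives $w^*\le d^{1/2}$. Suppose instead that $\mathcal K$ consists of kernels $hh^\top$. Select one as a function of $\xi+\xi'$ so that $\ip h{\xi+\xi'}^2\ge|\xi+\xi'|^2/2$. Since $\xi-\xi'$ is independent of this choice, polarization gives $w(\mathcal K)\ge\{d-4w(\mathcal K)\}/4$, so $w(\mathcal K)\ge d/8$.

If $\Theta$ is the standard basis, the coordinate projections give $w^*=O(\log d)$. Any single covering kernel has trace at least $d$, and hence $w\ge d^{1/2}/2$.

Finally, some unbounded factor is necessary in Theorem 1.

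\begin{proposition}
For all large $d$, there is a subset $\Theta$ of the unit ball of $\mathbb R^d$ with $n^*(\Theta)\le d^2$ and
$w^*(\Theta)\ge c\,n^*(\Theta)\log d/\log\log d$, where $c>0$ is universal.
\end{proposition}

\section{Conclusion}

For the purpose of attaining the optimal exponent, the choice of a test of flatness reduces to the choice of a class of kernels, and the program \eqref{width} makes that choice. The resulting test requires neither the noise covariance nor a limiting distribution.

The results have limitations. The worst-case ratio $w^*/n^*$ is located only between $\log n^*/\log\log n^*$ and $\Lambda(n^*)$, up to constants. Our constants and critical values are conservative. The class $\mathcal K$ may be exponentially large, and we make no claim of efficient computation. Theorem 3 also leaves open the case in which the remainder in Assumption B2 is larger than $n^{-1/2}$.

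\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. \emph{Ann. Statist.} \textbf{38}.
\item Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} \textbf{4}.
\item Anantharam, V., Gohari, A., Kamath, S., and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} \textbf{8}.
\item Baraud, Y., Huet, S., and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. \emph{Ann. Statist.} \textbf{31}.
\item Courtade, T., Fathi, M., and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{55}.
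\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} \textbf{32}.
\item Doss, C., Weng, G., Wang, L., Moscovice, I., and Chantarat, T. (2024). A nonparametric doubly robust test for a continuous treatment effect. \emph{Ann. Statist.} \textbf{52}.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} \textbf{23}.
\item Elimelech, D. and Huleihel, W. (2025). Detecting arbitrary planted subgraphs in random graphs. \emph{Conference on Learning Theory}.
\item Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} \textbf{51}.
\item Huang, D. and Tropp, J. (2021). From Poincar\'e inequalities to nonlinear matrix concentration. \emph{Bernoulli} \textbf{27}.
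\item Hudson, A., Carone, M., and Shojaie, A. (2021). Inference on function-valued parameters using a restricted score test. arXiv:2105.06646.
\item Hudson, A., Geng, E., Odeny, T., Bukusi, E., Petersen, M., and van der Laan, M. (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736.
\item Ingster, Y. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} \textbf{30}.
\item Klartag, B. and Lehec, J. (2022). Bourgain's slicing problem and KLS isoperimetry up to polylog. \emph{Geom. Funct. Anal.} \textbf{32}.
\item Lee, Y. T. and Vempala, S. (2017). Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. \emph{Foundations of Computer Science}.
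\item Neykov, M. (2023a). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} \textbf{69}.
\item Neykov, M. (2023b). Signal detection with quadratically convex orthosymmetric constraints. Preprint.
\item Osom, A., Shojaie, A., and Hudson, A. (2026). A general nonparametric framework for testing hypotheses about function-valued parameters. arXiv:2604.20045.
\item Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., and Gretton, A. (2023). MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.} \textbf{24}.
\item Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} \textbf{24}.
\item Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. \emph{J. Amer. Statist. Assoc.} \textbf{117}.
\end{list}}

\section*{Appendix}
\subsection*{Proofs of theoretical results}

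We write $\|f\|_p=(E|f|^p)^{1/p}$ and $\|f\|=\|f\|_2$. The letter $C$ denotes a universal constant that may change from line to line. The radius $R$ exceeds a universal constant, and $\ell=\log R$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

We use the following standard facts. Poincar\'e inequalities apply coordinatewise to vector-valued functions. The law $N(0,vI)$ satisfies $\mathrm{PI}(v)$, and Poincar\'e constants add under independent sums. The Hermite tensors $H_i(\xi)$ are orthogonal for different $i$, with $E\ip c{H_i(\xi)}^2=i!|c|^2$ for symmetric $c$. In particular,
\begin{equation}
\|\nabla f(\xi)\|^2\le k\|f(\xi)\|^2\quad\text{for polynomials $f$ of degree at most }k. \label{bern}
\end{equation}

\medskip\noindent\textbf{Proof of Lemma 1.}
Put $w=w(\mathcal K)$ and $S=\kappa^2w$. For $M\in\mathcal K$, diagonalization and Jensen's inequality give
\[
w\ge(2/\pi)^{1/2}E|M\xi'|\ge(2/\pi)|M|,
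\]
so $|M|\le2w$. Applying \eqref{dom} to each error in turn gives $E\sup_M|\ip{e_1}{Me_2}|\le S$. Markov's inequality gives the level.

For $\theta\in\Theta$, choose $M$ with $\mu:=n\ip\theta{M\theta}\ge n/2\ge64S/\alpha^2$. Then
\[
E|\ip{e_i}{n^{1/2}M\theta}|\le\kappa n^{1/2}|M\theta|\le(2\mu S)^{1/2}.
\]
Hence $E|\ip{Z_1}{MZ_2}-\mu|\le2(2\mu S)^{1/2}+S\le\alpha\mu/2$. The critical value is less than $\mu/2$, so Markov's inequality gives the power. \hfill$\square$

\medskip
We next deduce Theorem 1 from Theorem 2. For a finitely supported $X$, define
\[
\mathsf D(t)=\KL(t^{1/2}X+\xi\,\|\,\xi).
\]
The perturbation step in the next lemma is the classical link between data processing and maximal correlation (Ahlswede and G\'acs, 1976; Anantharam et al., 2013).

\begin{lemma}
For each $s>0$, there is a finite-valued $V$, with $(V,X)$ independent of $\xi$, such that $I(V;X)\le\mathsf D(4s)$ and, conditionally on each value of $V$, the vector $Z=s^{1/2}X+\xi$ satisfies $\mathrm{PI}(2)$.
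\end{lemma}

\noindent\textbf{Proof.}
Choose $V$ to maximize $I(V;Z)-I(V;X)/2$. The objective is the average of a continuous function of the conditional law of $X$, which ranges over a finite-dimensional simplex. By Carath\'eodory's theorem, a finite-valued maximizer exists. Comparison with a constant $V$ gives $I(V;X)\le2I(V;Z)$.

Let $Z^{(4)}$ consist of four copies of $Z$ with the same $X$ and independent noises. By sufficiency, its divergence from pure noise is $\mathsf D(4s)$. Divergence from a product measure is superadditive. Applying this conditionally on $V$ gives
\[
2I(V;X)\le4I(V;Z)\le I(V;Z^{(4)})+\mathsf D(4s)\le I(V;X)+\mathsf D(4s).
\]
This proves the information bound.

Now condition on a value of $V$, and let $\nu$ be the law of $X$. For $f$ with mean zero, split $\nu$ equally into the laws $(1\pm\epsilon f)\nu$. The objective changes by a positive multiple of
\[
\epsilon^2\{\Var E[f(X)|Z]-\tfrac12\Var f(X)\}+O(\epsilon^3).
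\]
By maximality, $\Var E[f(X)|Z]\le\Var f(X)/2$. Taking adjoints gives $\Var E[u(Z)|X]\le\Var u(Z)/2$. Therefore $\Var u(Z)\le2E\Var\{u(Z)|X\}\le2E|\nabla u(Z)|^2$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 1.}
One observation of \eqref{wn} with sample size $2n$ yields two independent observations with sample size $n$, by adding and subtracting independent noise and rescaling. Lemma 1 with $\alpha=1/4$ thus gives the first inequality.

For the second, let $\mathcal T\subset\mathbb R^d$ be a finite set in the ball of radius $R$. Suppose that some test of $0$ against $x\in\mathcal T$, based on $x+\xi$, has risk at most $1/2$. Write $\Lambda=\Lambda(R)$ and $\mathcal B=\{M\succeq0:|M|\le1\}$. We claim that there are $M_x\in\mathcal B$ with
\begin{equation}
E\max_{x\in\mathcal T}\big\{|\xi^\top M_x\xi'|+(1-\Lambda x^\top M_xx)_+\big\}\le1/2. \label{claim}
\end{equation}
Suppose, to the contrary, that there are none.

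\emph{Step 1: a prior.} The left side of \eqref{claim} is the supremum of
\[
E\big[S\,\xi^\top M_U\xi'+J(1-\Lambda U^\top M_UU)\big]
\]
over $(U,S,J)\in\mathcal T\times\{-1,1\}\times\{0,1\}$ jointly distributed with $(\xi,\xi')$. This expression is affine in the joint law and in $(M_x)$, and $\mathcal B$ is compact and convex. By the minimax theorem, some $(U,S,J)$ makes its minimum over $(M_x)$ exceed $1/2$. Put
\[
c_x=E[J|U=x],\qquad \Xi_x=E[S\xi\xi'^\top|U=x],\qquad
\rho_x=\max_{M\in\mathcal B}\ip M{\Lambda c_xxx^\top-\Xi_x}\ge0.
\]
Then $E[c_U-\rho_U]>1/2$. As $c_U\le1$, the event $\{c_U-\rho_U\ge1/4\}$ has probability at least $1/3$. On it, $c_U\ge1/4$ and $\rho_U\le1$, so
\[
(\Lambda/4)U^\top MU\le\ip M{\Xi_U}+|M|\quad\text{for all }M\succeq0.
\]
Let $\pi$ be the law of $U$ given this event, and let $X\sim\pi$. If $0\preceq M\preceq I/2$, then $Ee^{\xi^\top M\xi'}=\det(I-M^2)^{-1/2}\le e^{|M|^2}$. Jensen's inequality gives
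\[
\log Ee^{\Lambda X^\top MX/4}\le\log6+|M|+|M|^2\le3+2|M|^2 .
\]
By the variational formula for relative entropy, every law $\nu$ satisfies
\[
(\Lambda/4)E_\nu[X^\top MX]\le\KL(\nu\|\pi)+3+2|M|^2 .
\]
Let $\nu$ have mean $m$ and covariance $\Sigma$, and suppose that $t\le\Lambda/8$ and $t\Sigma\preceq I$. Taking $M=t\Sigma/2$, and then $M=mm^\top/(2|m|^2)$ if $m\ne0$, we obtain
\begin{equation}
\tfrac12t|m|^2+\tfrac12t^2|\Sigma|^2\le(12t/\Lambda)\{\KL(\nu\|\pi)+4\}. \label{moments}
\end{equation}

\emph{Step 2: a recursion.} For large $R$, we have $64\le\Lambda\le R^2$. Put $\eta=(2\ell)^{-30}$ and $L=4/\eta$, and let $1\le t\le\Lambda^{1/2}$. Apply Lemma 2 with $s=t/\eta$. Given $V$, the vector $t^{1/2}X+\eta^{1/2}\xi$ satisfies $\mathrm{PI}(2\eta)$. In particular, the conditional covariance satisfies $t\Sigma_V\preceq\eta I$.

Since $|t^{1/2}X|\le R^2$, Theorem 2 applies conditionally, with radius $R^2$. Convexity of the divergence and \eqref{moments} give
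\[
\mathsf D(t)\le(12t/\Lambda)\{I(V;X)+4\}+R^{-2}\le\epsilon\{\mathsf D(Lt)+1\},\qquad\epsilon=49\Lambda^{-1/2}.
\]
Iterate this $j=\lfloor\log\Lambda/(2\log L)\rfloor$ times, starting from $t=1$. Since $\mathsf D(t)\le tR^2/2$ and $L^j\le R$, we get $\mathsf D(1)\le2\epsilon+\epsilon^jR^3$. Moreover,
\[
j\log(1/\epsilon)=\{1+o(1)\}\frac{(\log\Lambda)^2}{120\log\ell}=\{10/3+o(1)\}\ell .
\]
Thus $\mathsf D(1)<1/2$ for large $R$. By Pinsker's inequality, every test has risk greater than $1/2$. This contradiction proves \eqref{claim}. In particular, the kernels $2\Lambda M_x$ satisfy $\ip x{2\Lambda M_xx}\ge1$, have norm at most $2\Lambda$, and form a class with $w\le\Lambda$.

\emph{Step 3: arbitrary sets.} Assume $n^*=n^*(\Theta)<\infty$; Pinsker's inequality shows that $n^*\ge1$. Choose $n\le2n^*$ at which a test has risk at most $1/2$. Let $R$ be the larger of $n^{1/2}$ and a sufficiently large constant.

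Apply the preceding result, in their linear spans, to the initial segments of a dense sequence $(x_i)$ in $n^{1/2}\Theta$. A diagonal argument gives weak Hilbert--Schmidt limits $M_i\succeq0$ with $|M_i|\le2\Lambda$ and $\ip{x_i}{M_ix_i}\ge1$. The expected maximum over any finite set of indices is convex and norm continuous in the kernels, hence weakly lower semicontinuous. Monotone convergence gives $w(\{M_i\})\le\Lambda$. By continuity, $\{nM_i\}$ covers $\Theta$. Therefore $w^*(\Theta)\le n\Lambda(R)\le Cn^*\Lambda(n^*)$. \hfill$\square$

\medskip
We turn to Theorem 2. Call $X$ \emph{admissible} if it satisfies the hypotheses of that theorem. Let $s$ be the odd integer in $[\ell,\ell+2)$, and fix
\[
k=2s,\qquad p=\lceil\ell^4\rceil,\qquad N=\lceil\ell^7\rceil,\qquad\tau=\ell^{-11},\qquad\eta=\ell^{-30}.
\]
Call a law \emph{regular} if its convolution with $N(0,2\tau I)$ satisfies $\mathrm{PI}(6\tau)$ for all polynomials of degree at most $k$.

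\begin{lemma}
Let $X$ have a regular law, with $EX=0$, $|X|\le2R$ and covariance $\Sigma$. Then $T=EX^{\otimes3}$ satisfies $|T|^2\le\ell^{-2}|\Sigma|^2+R^{-27}$.
\end{lemma}

\noindent\textbf{Proof.}
Put $\delta=6\tau$ and $X^\sharp=X+(2\tau)^{1/2}\xi$. Linear test functions show that $\Sigma\preceq\delta I$. For a random matrix $F$, write $[F]=(E|F|_\op^{2s})^{1/(2s)}$.

\emph{Step 1: matrix concentration.} We need a version for polynomials of an inequality of Huang and Tropp (2021). Let $F$ be a symmetric matrix polynomial of degree at most two and size at most $R^C$. Put $\Gamma=\sum_z(\partial_zF)^2$. Let $\Delta$ be the difference of two independent copies of $F(X^\sharp)$. Since $s$ is odd, $E\Delta^s=0$.

For real $a\ne b$, we have $\{(a^s-b^s)/(a-b)\}^2\le s^2(a^{2s-2}+b^{2s-2})/2$. In an eigenbasis of $\Delta$, this gives $|\partial_z\Delta^s|^2\le s^2\tr\{\Delta^{2s-2}(\partial_z\Delta)^2\}$. Apply the Efron--Stein inequality and regularity to the entries of $\Delta^s$, which have degree at most $k$. We find
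\[
E\tr\Delta^{2s}\le2\delta s^2E\tr\{\Delta^{2s-2}\Gamma(X^\sharp)\}.
\]
H\"older's inequality gives $(E\tr\Delta^{2s})^{1/s}\le2\delta s^2(E\tr\Gamma^s)^{1/s}$. By Jensen's inequality and $R^{C/s}\le e^C$,
\begin{equation}
[F(X^\sharp)-EF(X^\sharp)]\le Cs\delta^{1/2}[\Gamma(X^\sharp)^{1/2}]. \label{matrix}
\end{equation}
For a rectangular linear map $V(x)=\sum_zx_zV_z$, symmetric dilation yields
\begin{equation}
[V(X^\sharp)]\le Cs\delta^{1/2}\max\Big\{\Big|\sum_zV_zV_z^\top\Big|_\op,\Big|\sum_zV_z^\top V_z\Big|_\op\Big\}^{1/2}. \label{linear}
\end{equation}

\emph{Step 2: spectral blocks.} Regard $T$ as a $d\times d^2$ matrix, and let $G=(TT^\top)^{1/2}$. Then $|G|=|T|\le8R^3$. For each $i\ge0$ with $\sigma_i:=8R^32^{-i}>R^{-31}$, let $P_i$ be the spectral projection of $G$ for $(\sigma_i/2,\sigma_i]$. There are at most $C\ell$ such projections, each of rank at most $R^C$. Put
\[
X_i=P_iX,\qquad e_i=E|X_i|^2+R^{-40},\qquad\beta=2|T||\Sigma|+8R^{-37}.
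\]
Since $\sigma_iP_i\preceq2G$, we have $\sigma_ie_i\le\beta$. Replacing $X$ by $\sum_iX_i$ in $|T|^2=E\ip T{X^{\otimes3}}$, one factor at a time, and using symmetry, we get
\begin{equation}
|T|^2\le C\ell^3\max_{\sigma_a\ge\sigma_b\ge\sigma_c}|E\ip T{X_a\otimes X_b\otimes X_c}|+24R^{-28}. \label{blocks}
\end{equation}

\emph{Step 3: one block.} Fix such $a,b,c$. Let $U_{ijz}$ be the entries of $T$ in orthonormal bases of the three ranges. Write $U_z=(U_{ijz})_{ij}$ and $U(x)=\sum_zx_zU_z$, where $x_z$ are the coordinates of $P_cx$. When $U$ is arranged as a matrix with rows indexed by $i$, $j$ or $z$, its operator norm is at most $\sigma_a$, $\sigma_b$ or $\sigma_c$, respectively. By \eqref{linear}, $[U(X^\sharp)]\le Cs\delta^{1/2}\sigma_a$.

Let $F(x)=U(x)U(x)^\top$, and let $V(x)$ be the row of blocks $(U_zU(x)^\top)_z$. Then
\[
\Gamma(x)\preceq2V(x)V(x)^\top+2\sigma_b^2U(x)U(x)^\top .
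\]
The coefficients of $V$ satisfy
\[
\sum_yV_yV_y^\top=\sum_zU_z\Big(\sum_yU_y^\top U_y\Big)U_z^\top\preceq\sigma_a^2\sigma_b^2I.
\]
The matrix obtained by stacking the $V_y$ has bilinear form
\[
(u,v)\mapsto\sum_{i,i',j}\Big(\sum_zv_{zi'}U_{ijz}\Big)\Big(\sum_yu_{yi}U_{i'jy}\Big).
\]
By Cauchy--Schwarz, this is at most $\sigma_c^2|u||v|$. Hence $|\sum_yV_y^\top V_y|_\op\le\sigma_c^4\le\sigma_a^2\sigma_b^2$. Now \eqref{linear} and \eqref{matrix} give $[F(X^\sharp)-EF(X^\sharp)]\le Cs^2\delta\sigma_a\sigma_b$.

Because $F$ is quadratic, $F(X)-EF(X)=E\{F(X^\sharp)-EF(X^\sharp)\mid X\}$. It therefore obeys the same bound. H\"older's inequality and $|X_a|^2\le4R^2$ give
\[
E X_a^\top\{F(X)-EF(X)\}X_a\le Cs^2\delta\sigma_a\sigma_b\,e_a(4R^2/e_a)^{1/(2s)}\le Cs^2\delta\sigma_b\beta .
\]
For the remaining term,
\[
EX_a^\top\{EF(X)\}X_a\le\delta E|U(X)|^2\le\delta\sigma_c^2e_c\le\delta\sigma_b\beta .
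\]
Thus $E|U(X)^\top X_a|^2\le Cs^2\delta\sigma_b\beta$. Since $E|X_b|^2\le\beta/\sigma_b$, we obtain $|EX_a^\top U(X)X_b|\le Cs\delta^{1/2}\beta$. Substituting in \eqref{blocks} and solving for $|T|$ yields $|T|^2\le C\ell^8\delta|\Sigma|^2+CR^{-28}$, which proves the lemma. \hfill$\square$

\medskip
For admissible $X$, take independent standard Gaussian vectors $\xi_0,\zeta$, and write
\[
X'=X+\eta^{1/2}\xi_0,\qquad Z=X'+\sigma\zeta,\qquad\sigma^2=1-\eta .
\]
Then $(X,Z)$ has the law of $(X,X+\xi)$, and $X'$ satisfies $\mathrm{PI}(2\eta)$.

\begin{lemma}
Let $X$ be admissible.
\begin{enumerate}
\item[(a)] Every vector-valued polynomial $f(z,x)$ of degree at most $25N^2$, evaluated at $(Z,X')$, satisfies
$\|f-E[f|Z]\|\le(2\eta)^{1/2}\|\nabla_xf\|+\|f\|/2$.
\item[(b)] Let $G$ be a finite sum of terms $\mathcal L(G_1,\ldots,G_r)$ with $r\le N$. Suppose each $G_i$ has the form $E[f(X)|Z]$ with $|f|\le1$, and the $\mathcal L$ are multilinear maps between Euclidean spaces whose norms sum to at most $e^N$. Then some polynomial $\hat G$ of degree at most $24N^2$ satisfies $\|G-\hat G(Z)\|\le e^{-2N}$.
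\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Let $j\le25N^2$, so that $\eta j\to0$ as $R\to\infty$. Applying \eqref{bern} conditionally on $X'$ shows that $\|\nabla q(Z)\|^2\le2j\|q(Z)\|^2$ for polynomials $q$ of degree at most $j$.

We first replace polynomials of the noise by polynomials of the observation. The map $q\mapsto Eq(X'+\sigma\,\cdot)$ is triangular with respect to degree and is invertible. Hence every polynomial $F(\zeta)$ of degree at most $j$ equals $E[q(Z)|\zeta]$ for some $q$ of degree at most $j$. The Poincar\'e inequality for $X'$ gives
\[
\|q(Z)-F\|^2\le4\eta j\|q(Z)\|^2=4\eta j\{\|F\|^2+\|q(Z)-F\|^2\}.
\]
Consequently,
\begin{equation}
\|q(Z)-F\|^2\le8\eta j\|F\|^2,\qquad\|q(Z)\|^2\le2\|F\|^2. \label{replace}
\end{equation}

\emph{Part (a).} Take $j=25N^2$ and $F=E[f|\zeta]$. For fixed $\zeta$, the gradient of $f$ in $X'$ is $\nabla_xf+\nabla_zf$. By the Poincar\'e inequality and \eqref{bern},
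\[
\|f-F\|\le(2\eta)^{1/2}\{\|\nabla_xf\|+(2j)^{1/2}\|f\|\}.
\]
With \eqref{replace}, this gives $\|f-q(Z)\|\le(2\eta)^{1/2}\|\nabla_xf\|+5(\eta j)^{1/2}\|f\|$, and (a) follows.

\emph{Part (b).} Let $\mathcal P_j$ consist of the square-integrable, vector-valued functions of $(X',\zeta)$ that are polynomials of degree at most $j$ in $\zeta$. We claim that each $f\in\mathcal P_j$ admits a polynomial $q$ of degree at most $j$ and an $f'\in\mathcal P_{j+1}$ with
\begin{equation}
E[f|Z]=q(Z)+E[f'|Z],\qquad\|q(Z)\|\le2^{1/2}\|f\|,\qquad\|f'\|\le5\{(j+1)\eta\}^{1/2}\|f\|. \label{step}
\end{equation}
It suffices to treat scalar $f$. Put $F=E[f|\zeta]$, and expand $f-F=\sum_\gamma f_\gamma(X')h_\gamma(\zeta)$ in orthonormal Hermite polynomials. Each $f_\gamma$ has mean zero, so
\[
|Ef_\gamma(X')u(X')|\le(2\eta)^{1/2}\|f_\gamma\|\,\|\nabla u(X')\|.
\]
As in Courtade, Fathi and Pananjady (2019), the Riesz representation theorem gives vector fields $v_\gamma(X')$ with $Ef_\gamma u=E\ip{v_\gamma}{\nabla u}$ and $\|v_\gamma\|^2\le2\eta\|f_\gamma\|^2$. Put $v=\sum_\gamma v_\gamma h_\gamma$. For smooth compactly supported $u$, Gaussian integration by parts gives
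\[
E(f-F)u(Z)=E\ip v{\nabla u(Z)}=E\tilde fu(Z),\qquad\tilde f=\sigma^{-1}(\ip\zeta v-\mathrm{div}_\zeta v).
\]
The function $\tilde f$ lies in $\mathcal P_{j+1}$. By \eqref{bern} and adjointness,
\[
\|\tilde f\|\le\sigma^{-1}(j+1)^{1/2}\|v\|\le2\{(j+1)\eta\}^{1/2}\|f\|.
\]
Take $q$ from \eqref{replace} and $f'=\tilde f+F-q(Z)$. This proves \eqref{step}.

Now let $|f(X)|\le1$ and $D=24N$. Apply \eqref{step} $D$ times, starting from $E[f(X)|X']\in\mathcal P_0$. We obtain $q=\sum_{j<D}q_j$ with $\deg q_j\le j$ and
\[
\|q_j(Z)\|\le2^{1/2}\{5(D\eta)^{1/2}\}^j,\qquad\|E[f(X)|Z]-q(Z)\|\le2^{-D}.
\]

We also need higher moments of $q$. The vector $Z$ satisfies $\mathrm{PI}(2)$. For a polynomial $u$ of $Z$ and a power of two $r\ge4$, applying this to $|u|^{r/2}$ gives $\|u\|_r^2\le\|u\|_{r/2}^2+(r^2/2)\|\nabla u\|_r^2$. Hence $\|u\|_r^2\le\|u\|^2+r^2\|\nabla u\|_r^2$. Induction on the degree $j$ then gives $\|u\|_r^2\le(1+2jr^2)^j\|u\|^2$. Taking $r\in[8N,16N]$, and noting that $N^2\eta^{1/2}\to0$, we find
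\[
\|q(Z)\|_{8N}\le2^{1/2}\sum_{j\ge0}(10rD\eta^{1/2})^j\le3 .
\]
Interpolation between $L^2$ and $L^8$ gives $\|E[f(X)|Z]-q(Z)\|_4\le3\cdot2^{-8N}$.

Finally, replace the factors in each term of $G$, one at a time, by these approximations. By H\"older's inequality, the total error in $L^2$ is at most $e^NN3^N2^{-8N}\le e^{-2N}$. \hfill$\square$

\begin{lemma}
If $X$ is admissible, then the conditional law of $X$ given $Z$ is regular with probability at least $1-R^{-40}$.
\end{lemma}

\noindent\textbf{Proof.}
\emph{Step 1: a criterion for regularity.} Fix a law for $X$ on the ball of radius $R$. For $v\ge0$, define the symmetric Appell tensors $a_j^v(x)$ through the expansion
\[
\sum_{j\ge0}\frac{\ip{a_j^v(x)}{u^{\otimes j}}}{j!}=\frac{\exp(\ip ux-v|u|^2/2)}{E\exp\ip uX},
\]
and write $a_j=a_j^0$. Then $Ea_j(X)=0$ for $j\ge1$. For symmetric $c$, the gradient of $\ip c{a_j^v}$ is $j$ times the contraction of $c$ with $a_{j-1}^v$. Also,
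\[
a_j^v(X+v^{1/2}\xi)=\sum_{i=0}^j\binom jiv^{i/2}\sym\{a_{j-i}(X)\otimes H_i(\xi)\}.
\]
Define the operator $\Omega_j=E[a_j(X)a_j(X)^\top]/(j!\tau^j)$ on symmetric $j$-tensors. Put $\lambda_j=\max_{0\le i\le j}|\Omega_i|_\op$, so $\lambda_0=1$. Orthogonality of the Hermite tensors gives
\begin{equation}
E\ip c{a_j^v(X+v^{1/2}\xi)}^2\le\lambda_j|c|^2\sum_{i=0}^j\binom ji^2i!\,v^i(j-i)!\,\tau^{j-i}=\lambda_j\,j!\,(\tau+v)^j|c|^2. \label{appell}
\end{equation}

We claim that $\lambda_k\le2$ implies regularity. Let $q$ be a polynomial of degree at most $k$, evaluated at $X+(2\tau)^{1/2}\xi$, and let $c_j=E\nabla^jq$. Comparing expected derivatives shows that $E[q|X]=\sum_j\ip{c_j}{a_j(X)}/j!$. The Hermite expansion and Jensen's inequality give $E\Var(q|X)\ge\sum_{j\ge1}(2\tau)^j|c_j|^2/j!$. By the triangle and Cauchy--Schwarz inequalities,
\[
\Var E[q|X]\le\lambda_k\Big\{\sum_{j\ge1}(\tau^j|c_j|^2/j!)^{1/2}\Big\}^2\le\lambda_kE\Var(q|X).
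\]
If $\lambda_k\le2$, then $\Var q\le3E\Var(q|X)\le6\tau E|\nabla q|^2$, as claimed.

\emph{Step 2: posterior quantities.} From now on, define $a_j^v$, $\Omega_j$ and $\lambda_j$ from the conditional law given $Z$. Let $b_i$ be the $i$th derivative at zero of $u\mapsto1/E[e^{\ip uX}|Z]$. It is a signed sum, over the at most $i^i$ ordered partitions of $\{1,\ldots,i\}$, of symmetrized products of posterior moment tensors of total order $i$. Furthermore,
\begin{equation}
a_j^v(x)=\sum_{i=0}^j\binom ji\sym\{b_{j-i}\otimes H_i^v(x)\}, \label{expand}
\end{equation}
where $H_i^v(x)=v^{i/2}H_i(v^{-1/2}x)$ and $H_i^0(x)=x^{\otimes i}$. For $j\le k$, it follows that
\[
\tr\Omega_j\le K:=\{(k+1)R\}^{2k}\tau^{-k}\le e^{C\ell^2}.
\]
It also follows that $\Omega_j$ has the form in Lemma 4(b), with factors $E[(X/R)^{\otimes i}|Z]$. Each term has at most $2k+1$ factors, and the norms of the maps sum to at most $K$.

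Now set $v=\eta/(1-\eta)$ and $X^\sharp=(X'-\eta Z)/(1-\eta)$. The Gaussian vector $X^\sharp-X$ has covariance $vI$ and is uncorrelated with $Z-X$. Hence it is independent of $(X,Z)$. For $1\le j\le k$, consider
\[
f(Z,X')=(j!\tau^j)^{-1/2}\,\Omega_j^p\,a_j^v(X^\sharp).
\]
We have $E[f|Z]=0$. Conditioning on $(X,Z)$ shows that $\|f\|^2\ge E\tr\Omega_j^{2p+1}$. By the gradient formula and \eqref{appell},
\begin{equation}
\|\nabla_xf\|^2\le\frac{j(1+v/\tau)^{j-1}}{\tau(1-\eta)^2}E[\lambda_{j-1}\tr\Omega_j^{2p}]\le\frac{2k}\tau E[\lambda_{j-1}\tr\Omega_j^{2p}]. \label{grad}
\end{equation}

To apply Lemma 4(a), we approximate $f$ by a polynomial. By \eqref{expand}, $f=\sum_{i\le j}G_i(Z)H_i^v(X^\sharp)$ for matrix-valued $G_i$. Tensor products, matrix products, contractions of two tensors, and symmetrization all have norm at most one. Thus each $G_i$ has the form in Lemma 4(b), with at most $p(2k+1)+k\le N$ factors and total norm at most $K^{p+1}\le e^N$.

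Replace each $G_i$ by $\hat G_i$. This gives a polynomial $\hat f$ in $(Z,X')$ of degree at most $25N^2$. Given $(X,Z)$, the Hermite expansion in $X^\sharp-X$ shows, for any fixed matrix $G$, that $GH_i^v(X^\sharp)$ has second moment at most
\[
|G|^2\sum_{r\le i}\binom ir^2r!\,v^rR^{2(i-r)}\le e^{C\ell^2}|G|^2.
\]
A bound of the same form holds for its gradient. Therefore $\|f-\hat f\|$ and $\|\nabla_x(f-\hat f)\|$ are at most $\epsilon=e^{C\ell^2-2N}$. Lemma 4(a), applied to $\hat f$, now gives $\|f\|\le(2\eta)^{1/2}\|\nabla_xf\|+\|f\|/2+3\epsilon$. With \eqref{grad}, we conclude for large $R$ that
\begin{equation}
E\tr\Omega_j^{2p+1}\le16\eta\|\nabla_xf\|^2+1\le\tfrac14E[\lambda_{j-1}\tr\Omega_j^{2p}]+1. \label{trace}
\end{equation}

\emph{Step 3: induction on $j$.} For $\lambda,\omega\ge0$, we have $\lambda\omega^{2p}\le\omega^{2p+1}+\lambda^{2p}\omega$. Applying this to the eigenvalues in \eqref{trace}, and using $\lambda_{j-1}\ge1$ and $K\ge2$, gives
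\[
E\tr\Omega_j^{2p+1}\le KE\lambda_{j-1}^{2p}.
\]
Since $\lambda_j^{2p}\le\lambda_{j-1}^{2p}+\tr\Omega_j^{2p+1}$, it follows that $E\lambda_k^{2p}\le(1+K)^k\le e^{C\ell^3}$. Thus $P(\lambda_k>2)\le4^{-p}e^{C\ell^3}\le R^{-40}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 2.}
Observe $tX+B_t$ for $0\le t\le1$, where $B$ is an independent Brownian motion. Let $m_t$, $\Sigma_t$ and $T_t$ be the posterior mean, covariance and third central moment. The filtering equations are
\[
dm_t=\Sigma_t\,d\tilde B_t,\qquad d\Sigma_t=T_t(d\tilde B_t)-\Sigma_t^2\,dt,
\]
where $\tilde B$ is the innovation Brownian motion (see, e.g., Lee and Vempala, 2017). Put $u(t)=E|\Sigma_t|^2$. It\^o's formula gives
\[
\tfrac d{dt}E|m_t|^2=u(t),\qquad u'(t)=E|T_t|^2-2E\tr\Sigma_t^3\le E|T_t|^2 .
\]
We also have $I(X;X+\xi)=\frac12\int_0^1E|X-m_t|^2dt$ (Guo, Shamai and Verd\'u, 2005). Hence
\begin{equation}
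\KL(X+\xi\|\xi)=\tfrac12E|X|^2-I(X;X+\xi)=\tfrac12\int_0^1E|m_t|^2dt\le\tfrac12|m|^2+\tfrac14\sup_{t\le1}u(t). \label{kl}
\end{equation}

For $t\le1$, the vector $t^{1/2}X$ is admissible. Indeed, $t^{1/2}X+\eta^{1/2}\xi$ has the law of $t^{1/2}X'$ plus independent noise of covariance $(1-t)\eta I$, and $2t\eta+(1-t)\eta\le2\eta$. Apply Lemma 5 to $t^{1/2}X$, and Lemma 3 to its centered posterior. On the exceptional event, use $|T_t|^2\le64R^6$. We obtain
\[
t^3E|T_t|^2\le\ell^{-2}t^2u(t)+R^{-26}.
\]
Thus $u'(t)\le u(t)/(\ell^2t)+R^{-2}$ for $t\ge R^{-8}$. The crude bound on $T_t$ also gives $u(R^{-8})\le|\Sigma|^2+64R^{-2}$, with the same bound at earlier times. By Gronwall's inequality, $\sup_{t\le1}u(t)\le e^{8/\ell}(|\Sigma|^2+65R^{-2})$. Substitution in \eqref{kl} completes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 3.}
Let $\Theta_d$ be the set of vectors $(d^{1/2}\int_{I_j}\theta)_{j\le d}$ with $\theta\in\Theta$. It lies in the unit ball. We first show that $n^*(\Theta_d)\le dr$, where $r=\lceil\log d\rceil$.

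Replacing $\theta$ by its averages $\theta_j$ on the intervals changes it by at most $1/d$ in squared $L^2$ norm, because its oscillations sum to at most one. By Pinsker's inequality, the law of the ideal trial with $n_0$ subjects changes by at most $\{n_0/(4d)\}^{1/2}=1/8$ in total variation.

Model \eqref{wn} on $\Theta_d$ with sample size $dr$ is equivalent, by sufficiency, to observing $r$ independent $N(\theta_j,1)$ variables for each $j$. From these we can simulate the modified trial, unless some interval receives more than $r$ subjects. That event has probability at most $d(n_0/d)^{r+1}\le1/16$. The simulated test has risk at most $1/4+1/8+2/16=1/2$. Theorem 1 now gives a class $\mathcal K$ covering $\Theta_d$ with
\begin{equation}
w(\mathcal K)\le C\,dr\,\Lambda(dr). \label{wk}
\end{equation}

It remains to verify \eqref{dom}. We may assume $n\ge d$, and we write $C_B$ for constants depending only on $B$. Direct calculation gives $E_0\phi_j=d^{1/2}\int_{I_j}(\theta_0+r_n)$. By Assumption B2, the bias $b$ of $Z_i$ for $(nd)^{1/2}(\int_{I_j}\bar\theta_0)_j$ satisfies $|b|\le B$. For any seminorm $F$, projecting $\xi$ on the direction of $b$ shows that $F(b)\le2B\,EF(\xi)$.

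For the centered error, symmetrization with independent standard Gaussian multipliers $\gamma_i$ gives
\[
EF(Z_1-EZ_1)\le(2\pi)^{1/2}EF\Big(n^{-1/2}\sum_{i=1}^n\gamma_i\Pi\phi(O_i)\Big).
\]
Given the data, the vector on the right is Gaussian. Let $n_j$ count the exposures in $I_j$. The first term of $\phi$ has at most one nonzero coordinate, and the second has norm at most $B$. The conditional covariance is therefore at most $vI$, where
\[
v=2B^2+2B^2\max_i(|Y_i|+B)^2\,\max_j(dn_j/n).
\]
Assumption B1 gives $E\max_i(|Y_i|+B)^2\le C_B(\log n)^2$. It also gives $Ee^{dn_j/n}\le e^{2B}$, so $E\max_j(dn_j/n)\le\log d+2B$. By Cauchy--Schwarz, $Ev^{1/2}\le C_B(\log n)^{3/2}$. The expected seminorm of a centered Gaussian vector increases with its covariance. Thus \eqref{dom} holds with $\kappa=C_B(\log n)^{3/2}$.

By \eqref{wk}, the sample size condition of Lemma 1 holds for all $n\ge C_1n_0\Lambda(n_0)^2$ if $C_1$ is large enough. That lemma gives the result. \hfill$\square$

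\medskip\noindent\textbf{Proof of Proposition 1.}
Put $\rho=1/(d^{1/2}\log d)$ and $\Theta_0=\{x\in\{-1,0,1\}^d:|x|^2\ge\rho d\}$.

Take $n=6\log\log d$, and count the coordinates with $|Z_j|>n^{1/2}$, as in tests for sparse mixtures (Donoho and Jin, 2004). Under the null, each is counted with probability at most $(\log d)^{-3}$. Under $x\in\Theta_0$, the mean count increases by at least $|x|^2/4$ for large $d$. The variance is $o(\rho^2d^2)$ under the null and, uniformly, $o(|x|^4)$ under $x$. Chebyshev's inequality gives $n^*(\Theta_0)\le6\log\log d$.

Next, choose $t$ with $P(\xi_1>t)^2=\rho$, and put $\mu=E[\xi_1|\xi_1>t]$. Then $\mu^2$ is of order $\log d$. Let $X_j=1$ if $\xi_j,\xi_j'>t$, let $X_j=-1$ if $\xi_j,\xi_j'<-t$, and let $X_j=0$ otherwise. For large $d$, we have $P(X\in\Theta_0)\ge1/2$, and
\[
E[\xi\xi'^\top|X]=\mu^2XX^\top-\frac{2\rho\mu^2}{1-2\rho}\,\mathrm{diag}\{1(X_j=0)\}\succeq\mu^2XX^\top-4\rho\mu^2I .
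\]
Let $\mathcal K$ cover $\Theta_0$, with $w=w(\mathcal K)<\infty$. Select $M\in\mathcal K$ as a function of $X$ so that $X^\top MX\ge1/2$ whenever $X\in\Theta_0$. Since $\tr M\le2d^{1/2}w$,
\[
w\ge E\xi^\top M\xi'\ge\mu^2/4-8\mu^2w/\log d .
\]
Hence $w^*(\Theta_0)\ge c\log d$. Passing to $\Theta=d^{-1/2}\Theta_0$ multiplies both $n^*$ and $w^*$ by $d$. \hfill$\square$

\end{document}
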